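# Stability of linear matrix inequalities and the strength of approximate KKT conditions in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Approximate-Karush–Kuhn–Tucker (AKKT) condition of Andreani, Haeser and Viana is used to state convergence results for semidefinite programming without constraint qualifications. We study what it certifies on degenerate problems. For every feasible linear matrix inequality, of any singularity degree, we prove that three properties are equivalent:

- AKKT is sufficient for optimality for all smooth convex objectives.
- The feasible set is stable under those perturbations of the constant term that leave a feasible point in a fixed bounded set.
- A set of positive semidefinite matrices, defined by the unperturbed data, has the largest possible dimension.

For a bounded feasible set, they hold exactly when no small perturbation leaves a nonempty feasible set of lower dimension.

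We then consider the companion constraint qualification, AKKT-regularity, for a single continuously differentiable matrix constraint. If it holds throughout a connected feasible set, then either the Mangasarian–Fromovitz condition holds on a dense subset or the constraint matrix is constant on that set. For a single linear matrix inequality whose feasible set is bounded and not a point, the two qualifications coincide. Finally, deciding AKKT for a linear semidefinite program is complete for the existential theory of the reals.

**Keywords** Semidefinite programming · Sequential optimality conditions · Stability · Constraint qualifications

**Mathematics Subject Classification** 90C22 · 90C46 · 90C31

## 1 Introduction

Many semidefinite programs have no strictly feasible point, and their solutions need not admit Lagrange multipliers. Sequential optimality conditions describe what algorithms can achieve on such problems. In nonlinear programming (NLP), the basic one is the Approximate-KKT (AKKT) condition [2]. It implies the KKT conditions under assumptions far weaker than the Mangasarian–Fromovitz constraint qualification (MFCQ), and in particular for all linear constraints [5].

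Andreani, Haeser and Viana [4] extended AKKT to nonlinear semidefinite programming (NLSDP). They proved that it holds at local minimizers and at the feasible limit points of an augmented Lagrangian method. Their definition has since been used for other algorithms and cones [1,3,20]. They also required that a sequential condition be strong. To this end they introduced AKKT-regularity, the property that AKKT implies KKT for every objective. They observed that it follows from MFCQ and can fail for linear constraints, and they expected it to be much weaker than MFCQ. This leaves two questions. When is an AKKT point of a linear semidefinite program a solution? How far does AKKT-regularity reach beyond MFCQ?

The first question turns out to be one of stability: does the feasible set vary continuously under the perturbations of the constant term that keep it nonempty? This is always so for polyhedra, by Hoffman's bound [9], and it is so under Slater's condition, by Robinson's theorem [14]. For singular semidefinite programs, Sekiguchi and Waki [18] gave sufficient conditions for continuity of the optimal value, based on invariance of the minimal face.

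The same property governs the continuity of quantum maximum-entropy inference, as shown by Weis [19]. In that setting, Leake, Lins and Spitkovsky [12] characterized it for two linear measurements, through the splitting of eigenvalue curves. Rodman, Spitkovsky, Szkoła and Weis [16] gave a necessary condition in terms of dimensions of faces. We know of no earlier necessary and sufficient condition on the data of a general linear matrix inequality.

Our main result, Theorem 3, gives such a condition. It compares a set of facial reduction certificates with its linearization, and requires the two to have the same dimension. It assumes neither boundedness of the feasible set nor a bound on the singularity degree. The proof combines convex duality with analytic continuation.

For the second question, we show that AKKT-regularity reaches much less far than expected. For a single matrix constraint that is AKKT-regular on a connected feasible set, MFCQ can fail on a nonempty relatively open subset only if the inequality is a system of equations in disguise (Theorem 5). This is the situation of [4, Example 4].

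Section 2 fixes the notation. Section 3 relates AKKT to stability and gives the criterion for bounded feasible sets. Section 4 proves the main theorem. Section 5 treats AKKT-regularity for nonlinear constraints, Sect. 6 determines the complexity of AKKT, and Sect. 7 concludes.

## 2 Preliminaries

We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad G(x)\preceq0, \tag{NLSDP}$$

where $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb S$ are continuously differentiable. To allow several constraints, we fix block sizes $m_1+\dots+m_p=m$. We write $\mathbb M$ for the real block diagonal matrices with these sizes, $\mathbb S$ for the symmetric ones, and $\mathbb S_+$ for the positive semidefinite ones. All $m\times m$ matrices below belong to $\mathbb M$. The setting of [4] is $p=1$, and NLP is the case $p=m$. An equation is a pair of blocks of order one.

We use the trace inner product and the Frobenius norm. The orthogonal projection onto a subspace $L$ is $P_L$. A *block vector* is a vector supported in one block. Kernels and ranges of elements of $\mathbb S$ have orthonormal bases of block vectors. For $X,\Omega\succeq0$, the equality $\langle X,\Omega\rangle=0$ is equivalent to $\Omega X=0$. We put

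$$\mathscr F(\Delta):=\{x\mid G(x)+\Delta\preceq0\},\qquad \mathscr F:=\mathscr F(0).$$

**Definition 1** ([4]) A point $\bar x\in\mathscr F$ is an *AKKT point* if there are $x^k\to\bar x$, $\Omega^k\succeq0$ and orthogonal matrices $S_k\to U$ such that

$$\nabla f(x^k)+DG(x^k)^*\Omega^k\to0, \tag{1}$$

the matrices $S_k^T\Omega^kS_k$ and $U^TG(\bar x)U$ are diagonal, and their product is zero for large $k$.

Local minimizers are AKKT points [4, Theorem 2]. The proof there uses multipliers $\rho_k[G(x^k)]_+$, so it respects any block structure. Part (a) of the next lemma is a known reformulation; see [1,3].

**Lemma 1**

(a) *A point $\bar x$ is AKKT if, and only if, (1) holds for some $x^k\to\bar x$ and $\Omega^k\succeq0$ for which there are matrices $Y^k$ with*
$$Y^k\preceq0,\qquad Y^k\to G(\bar x),\qquad \Omega^kY^k=0. \tag{2}$$

(b) *If $\Delta_k\to0$, $z^k$ minimizes $f$ on $\mathscr F(\Delta_k)$, and $z^k\to\bar x$, then $\bar x$ is AKKT.*

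*Proof* (a) Given the data of Definition 1, take $Y^k:=S_kU^TG(\bar x)US_k^T$. Conversely, under (2) the matrices $\Omega^k$ and $Y^k$ commute. Diagonalize both by an orthogonal $S_k$ and pass to a subsequence on which $S_k$ converges.

(b) Each $z^k$ is AKKT for the constraint $G+\Delta_k$. Apply (a) to it and take a diagonal sequence. □

For $\bar x\in\mathscr F$, define the convex cone

$$K(\bar x):=\{DG(\bar x)^*\Omega\mid\Omega\succeq0,\ \Omega G(\bar x)=0\}.$$

Let $K^A(\bar x)$ be the closed cone of all limits of $DG(x^k)^*\Omega^k$, where $x^k\to\bar x$, $\Omega^k\succeq0$ and (2) holds. Then $\bar x$ is KKT when $-\nabla f(\bar x)\in K(\bar x)$, and AKKT when $-\nabla f(\bar x)\in K^A(\bar x)$. Hence *AKKT-regularity* [4, Definition 6] is the equality $K^A(\bar x)=K(\bar x)$.

An *abnormal multiplier* at $\bar x$ is a matrix $\Omega\succeq0$ with $\Omega G(\bar x)=0$ and $DG(\bar x)^*\Omega=0$. MFCQ holds exactly when zero is the only one [7].

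## 3 AKKT points and stable linear matrix inequalities

In this section and the next, $G(x)=G(0)+\mathcal Ax$ is affine and $\mathscr F\ne\emptyset$. We call $\bar x\in\mathscr F$ *stationary* if $\langle\nabla f(\bar x),z-\bar x\rangle\ge0$ for all $z\in\mathscr F$. For convex $f$, this means that $\bar x$ is a solution.

**Definition 2** The inequality $G(x)\preceq0$ is *stable at* $z\in\mathscr F$ if $\operatorname{dist}(z,\mathscr F(\Delta_k))\to0$ whenever $\Delta_k\to0$ and there is a bounded sequence of points $x^k\in\mathscr F(\Delta_k)$. It is *stable* if it is stable at every $z\in\mathscr F$.

**Theorem 1** *A feasible linear matrix inequality is stable if, and only if, for every objective function all AKKT points are stationary. It suffices to test convex quadratic objectives.*

*Proof* Assume stability, and let $\bar x$, $\Omega^k$, $Y^k$ be as in Lemma 1(a). With $\Delta_k:=Y^k-G(\bar x)$ we have $\bar x\in\mathscr F(\Delta_k)$. Thus any $z\in\mathscr F$ is a limit of points $z^k\in\mathscr F(\Delta_k)$, and

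$$\langle\mathcal A^*\Omega^k,z^k-\bar x\rangle=\langle\Omega^k,G(z^k)+\Delta_k\rangle\le0.$$

By (1), $\bar x$ is stationary.

Conversely, take $z$ and $\Delta_k$ as in Definition 2, and let $f(x):=\|x-z\|^2$. The minimizers of $f$ on the sets $\mathscr F(\Delta_k)$ form a bounded sequence. By Lemma 1(b), its limit points are AKKT. They are therefore stationary, hence equal to $z$. □

It will be convenient to work with slack matrices. Let

$$\mathcal M:=\ker\mathcal A^*,\qquad N:=\bigcap_{x\in\mathscr F}\ker G(x),\qquad R:=N^\perp.$$

Fix $x^\circ$ in the relative interior of $\mathscr F$. The matrix $X^\circ:=-G(x^\circ)$ has range $R$. Put

$$\mathcal S(Y):=\{X\succeq0\mid X-Y\perp\mathcal M\},\qquad \mathcal S:=\mathcal S(X^\circ).$$

Suppose that $\mathscr F$ is bounded. Then $\mathcal Ad\preceq0$ only for $d=0$, so $\mathcal A$ is injective and $\mathcal M$ contains a positive definite matrix. In particular, the sets $\mathcal S(Y)$ are uniformly bounded for bounded $Y$. The map $x\mapsto-G(x)-\Delta$ is an affine bijection from $\mathscr F(\Delta)$ onto $\mathcal S(X^\circ-\Delta)$. Stability at $z$ therefore means that

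$$\operatorname{dist}(-G(z),\mathcal S(Y_k))\to0\quad\text{whenever } Y_k\to X^\circ \text{ and } \mathcal S(Y_k)\ne\emptyset.$$

Convex sets can converge to a proper subset of $\mathscr F$ without losing dimension. The next result shows that if this happens here, some other perturbation does lower the dimension.

**Theorem 2** *Let $G$ be affine and let $\mathscr F$ be nonempty and bounded. The inequality is stable if, and only if, for every sufficiently small $\Delta$, either $\mathscr F(\Delta)=\emptyset$ or $\dim\mathscr F(\Delta)\ge\dim\mathscr F$.*

*Proof* Necessity holds because affine independence is preserved by small displacements.

For sufficiency, suppose that stability fails at the point with slack $Z\in\mathcal S$. Call a sequence $Y_k\to X^\circ$ *bad* if the sets $\mathcal S(Y_k)$ are nonempty and $\liminf\operatorname{dist}(Z,\mathcal S(Y_k))>0$. Let $R_k$ be the range of a relative interior element of $\mathcal S(Y_k)$. It contains the ranges of all the other elements. Choose a bad sequence for which $\dim R_k$ is constant and as small as possible.

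For a unit block vector $v\in R_k$, let $t_k(v)$ be the largest $t\ge0$ with $\mathcal S(Y_k-tvv^T)\ne\emptyset$. It exists by compactness. Suppose that $t_k:=t_k(v_k)\to0$ along a subsequence, and put $Y_k':=Y_k-t_kv_kv_k^T$. Since

$$\mathcal S(Y_k')+t_kv_kv_k^T\subset\mathcal S(Y_k),$$

the sequence $Y_k'$ is bad, and all elements of $\mathcal S(Y_k')$ have range in $R_k$. By maximality of $t_k$, none has $v_k$ in its range. This contradicts the minimality of $\dim R_k$.

So $t_k(v)$ is bounded away from zero, uniformly in $v$ and in large $k$. Averaging over an orthonormal basis of $R_k$ gives $c>0$ and $X_k\in\mathcal S(Y_k)$ with $X_k\succeq cP_{R_k}$. If $R_k=\{0\}$, take $X_k=0$.

Let $\mathcal L_k$ and $\mathcal L$ be the spaces of matrices in $\mathcal M^\perp$ with range in $R_k$ and in $R$, respectively. Then $\dim\mathcal L=\dim\mathscr F$, and by hypothesis $\dim\mathcal L_k\ge\dim\mathscr F$ for large $k$. Pass to a subsequence on which $R_k$ and $\mathcal L_k$ converge and $X_k\to X\in\mathcal S$. The bound $X_k\succeq cP_{R_k}$ shows that $\lim R_k\subset R$. Hence $\lim\mathcal L_k\subset\mathcal L$, and equality follows by comparing dimensions.

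Choose $D_k\in\mathcal L_k$ with $D_k\to Z-X$. The matrix $X_k+D_k$ has range in $R_k$ and tends to $Z\succeq0$. So, for fixed $s\in(0,1)$,

$$X_k+sD_k=(1-s)X_k+s(X_k+D_k)\succeq\big((1-s)c-o(1)\big)P_{R_k}.$$

Thus $X_k+sD_k\in\mathcal S(Y_k)$ for large $k$. Taking $s$ close to $1$ contradicts the badness of the sequence. □

## 4 A necessary and sufficient condition for stability

We now express stability through the unperturbed data. Write $M_{RR}:=P_RMP_R$, $M_{NR}:=P_NMP_R$, and so on. The notation $M_{NN}\succ0$ and the inverse $M_{NN}^{-1}$ refer to the restriction to $N$.

The letter $T$ always denotes a matrix with $T=T_{NR}$. We put $E_T:=P_R+T$ and write $R_T$ for its range, so that $\mathbb R^m=R_T\oplus N$. Every subspace near $R$ that is spanned by block vectors has this form, with $T$ small.

**Definition 3** For $\varepsilon>0$, let

$$\begin{aligned}\mathcal Z_\varepsilon&:=\{\Omega\in\mathcal M\mid\Omega\succeq0,\ \ker\Omega=R_T\text{ for some }\|T\|<\varepsilon\},\\ \mathcal V&:=\{M\in\mathcal M\mid M_{RR}=0\}.\end{aligned}$$

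The *dimension condition* holds if $\dim\mathcal Z_\varepsilon\ge\dim\mathcal V$ for every $\varepsilon>0$.

Here $\mathcal Z_\varepsilon$ is semialgebraic, and $\dim\emptyset=-1$. Its elements certify the failure of Slater's condition for nearby inequalities. The space $\mathcal V$ is obtained by linearizing the equation $E_T^TME_T=0$ at $T=0$ and at a matrix with range $N$. The proof of Lemma 5 shows that $\dim\mathcal Z_\varepsilon\le\dim\mathcal V$ for small $\varepsilon$ in all cases.

The next four lemmas use the following assumption, which is removed in Theorem 3.

**Assumption 1** The set $\mathscr F$ is bounded and $R\ne\{0\}$.

Under Assumption 1 we can write $\mathcal M=\mathcal V\oplus\mathcal W$, where $\mathcal W$ contains a positive definite matrix. The sum need not be orthogonal. Let $\pi:\mathcal M\to\mathcal V$ be the projection along $\mathcal W$. Define the relaxed sets

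$$\widehat{\mathcal S}(Y):=\{X\succeq0\mid X-Y\perp\mathcal W\}.$$

They are compact, and uniformly bounded for bounded $Y$. For $V\in\mathcal V$, let $\operatorname{Sol}(V,Y)$ be the set of minimizers of $\langle V,\cdot\rangle$ on $\widehat{\mathcal S}(Y)$.

Put $\nu(X):=\operatorname{tr}X_{NN}$. Matrices with range in $R$ are orthogonal to $\mathcal V$. Hence, for $X\in\widehat{\mathcal S}(X^\circ)$,

$$X\in\mathcal S\iff P_{\mathcal V}X=0\iff\nu(X)=0. \tag{3}$$

On the symmetric matrices $H=H_{RR}$, define $\Lambda_TH:=P_{\mathcal W}(E_THE_T^T)$. Its adjoint is $\Lambda_T^*W=E_T^TWE_T$ for $W\in\mathcal W$. The map $\Lambda_0^*$ is injective because $\mathcal V\cap\mathcal W=\{0\}$. So, for small $T$, the map $\Lambda_T$ is onto $\mathcal W$ and $\Lambda_0\Lambda_T^*$ is invertible.

**Lemma 2** *Let $Z\in\mathcal S$ have range $R$. There is a continuous map $\Phi_Z$, defined near $(0,X^\circ)$, such that $\Phi_Z(0,X^\circ)=Z$ and $\Phi_Z(T,Y)$ is an element of $\widehat{\mathcal S}(Y)$ with range $R_T$. Moreover, $\nu(\Phi_Z(T,Y))\ge\mu\|T\|^2$ for some $\mu>0$.*

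*Proof* Let

$$H:=Z+\Lambda_T^*(\Lambda_T\Lambda_T^*)^{-1}(P_{\mathcal W}Y-\Lambda_TZ),\qquad \Phi_Z(T,Y):=E_THE_T^T.$$

Then $\Lambda_TH=P_{\mathcal W}Y$. At $(0,X^\circ)$ we have $H=Z$, so nearby $H\succeq\mu P_R$ for some $\mu>0$. Finally, $\nu(E_THE_T^T)=\operatorname{tr}(THT^T)$. □

Write $\Phi:=\Phi_{X^\circ}$. Fix $\varepsilon_0,\delta,\mu>0$ such that, whenever $\|T\|\le\varepsilon_0$ and $\|Y-X^\circ\|\le2\delta$, Lemma 2 applies to $\Phi$ and $\Lambda_0\Lambda_T^*$ is invertible.

**Lemma 3** *Let $\|Y-X^\circ\|\le\delta$. Let $\Omega\in\mathcal M$ satisfy $\Omega\succeq0$ and $\Omega E_T=0$, where $\|T\|\le\varepsilon_0$. Then*

$$\operatorname{Sol}(\pi\Omega,Y)=\{X\in\widehat{\mathcal S}(Y)\mid\Omega X=0\}. \tag{4}$$

*If also $\nu<\min\{\delta,\mu\varepsilon^2\}$ on this set, then $\Omega\in\mathcal Z_\varepsilon$.*

*Proof* On $\widehat{\mathcal S}(Y)$, the functions $\langle\pi\Omega,\cdot\rangle$ and $\langle\Omega,\cdot\rangle$ differ by a constant. The second is nonnegative and vanishes at $\Phi(T,Y)$. This gives (4).

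Under the additional hypothesis, evaluating $\nu$ at $\Phi(T,Y)$ gives $\|T\|<\varepsilon$. If $\ker\Omega$ were larger than $R_T$, it would contain a unit block vector $v\in N$. Then $\delta vv^T+\Phi(T,Y-\delta vv^T)$ would belong to the set (4) and have $\nu\ge\delta$, a contradiction. □

For $\eta>0$, define

$$\mathcal C_\eta:=\{V\in\mathcal V\mid\langle V,X\rangle>0\text{ for all }X\in\widehat{\mathcal S}(X^\circ)\text{ with }\nu(X)\ge\eta\}.$$

The matrices $X$ in this definition form a compact convex set. By (3), its image under $P_{\mathcal V}$ misses the origin. Hence $\mathcal C_\eta$ is nonempty, by separation, and open in $\mathcal V$.

**Lemma 4** *If the inequality is stable at $x^\circ$, then for every $\varepsilon>0$ there is $\eta>0$ with $\mathcal C_\eta\subset\pi(\mathcal Z_\varepsilon)$. In particular, the dimension condition holds.*

*Proof* First, $\operatorname{dist}(X^\circ,\mathcal S(X))\to0$ as $\nu(X)\to0$ with $X\in\widehat{\mathcal S}(X^\circ)$. Indeed, by compactness and (3) it suffices to consider sequences $X_k\to\bar X\in\mathcal S$. The sets $\mathcal S(X_k)=\mathcal S(X^\circ+X_k-\bar X)$ are nonempty, so stability applies.

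Let $\eta<\min\{\delta,\mu\varepsilon^2\}$ and $V\in\mathcal C_\eta$. Since $\langle V,X^\circ\rangle=0$, every $X\in\operatorname{Sol}(V,X^\circ)$ has $\nu(X)<\eta$. Also $\mathcal S(X)\subset\operatorname{Sol}(V,X^\circ)$. So there is a minimizer $X'$ whose distance to $X^\circ$ tends to zero with $\eta$, uniformly in $V$. For small $\eta$, the spectral subspace of the $\dim R$ largest eigenvalues of $X'$ is some $R_T$ with $\|T\|\le\varepsilon_0$, and it lies in the range of $X'$.

For small $t>0$, the set $\widehat{\mathcal S}(X^\circ)$ contains the positive definite matrix $tP_N+\Phi(0,X^\circ-tP_N)$. Thus the minimization problem satisfies Slater's condition. Its optimality conditions give $W\in\mathcal W$ such that $\Omega:=V+W\succeq0$ and $\Omega X'=0$. Then $\Omega E_T=0$, and Lemma 3 gives $\Omega\in\mathcal Z_\varepsilon$. □

For the converse, the dimension condition only supplies a small open family of certificates. We extend this family by analytic continuation.

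**Lemma 5** *Assume the dimension condition. There are $V^*\in\mathcal V$ and $\theta,\delta'>0$ with the following property. If $\|Y-X^\circ\|\le\delta'$, $V\in\mathcal V$, and $\langle V^*,X\rangle<\theta$ for all $X\in\operatorname{Sol}(V,Y)$, then for some $\|T\|\le\varepsilon_0$,*

$$\operatorname{Sol}(V,Y)=\{X\in\widehat{\mathcal S}(Y)\mid\operatorname{range}X\subset R_T\}.$$

*Proof* (i) *An analytic manifold.* For $M\in\mathcal M$ with $M_{NN}\succ0$, let

$$T(M):=-M_{NN}^{-1}M_{NR},\qquad\Sigma(M):=M_{RR}-M_{RN}M_{NN}^{-1}M_{NR}.$$

The derivative of the Schur complement $\Sigma$ is $H\mapsto E_{T(M)}^THE_{T(M)}$. Define

$$\mathcal Y:=\{M\in\mathcal M\mid M_{NN}\succ0,\ \|T(M)\|<\varepsilon_0,\ \Lambda_0\Sigma(M)=0\}.$$

The derivative of $\Lambda_0\Sigma$ along $\mathcal W$ is the invertible map $\Lambda_0\Lambda_{T(M)}^*$. By the implicit function theorem, $\mathcal Y$ is a real analytic manifold and $\pi:\mathcal Y\to\mathcal V$ is a local diffeomorphism. For $\varepsilon\le\varepsilon_0$,

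$$\mathcal Z_\varepsilon=\{M\in\mathcal Y\mid\|T(M)\|<\varepsilon,\ \Sigma(M)=0\}.$$

If $\Omega=V+W\in\mathcal Z_{\varepsilon_0}$, with $V=\pi\Omega$ and $T=T(\Omega)$, then $E_T^T\Omega E_T=0$ gives

$$W=-(\Lambda_0\Lambda_T^*)^{-1}\Lambda_0(E_T^TVE_T). \tag{5}$$

(ii) *A connected set of objectives.* Fix $0<\eta<\min\{\delta,\mu\varepsilon_0^2\}$ and $V^*\in\mathcal C_\eta$. There are $\theta>0$ and $\delta'\in(0,\delta]$ such that

$$\|Y-X^\circ\|\le\delta',\quad X\in\widehat{\mathcal S}(Y),\quad\langle V^*,X\rangle<\theta\quad\Longrightarrow\quad\nu(X)<\eta. \tag{6}$$

Otherwise, letting $\theta,\delta'\to0$ would contradict $V^*\in\mathcal C_\eta$ by compactness. Fix such a $Y$, and let

$$\mathcal O:=\{V\in\mathcal V\mid\langle V^*,X\rangle<\theta\text{ for all }X\in\operatorname{Sol}(V,Y)\}.$$

Take $V\in\mathcal O$, $t\in(0,1]$, $X\in\operatorname{Sol}(V,Y)$ and $X_t\in\operatorname{Sol}((1-t)V+tV^*,Y)$. Then

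$$t\langle V^*,X_t-X\rangle\le(1-t)\langle V,X-X_t\rangle\le0.$$

So $\mathcal O$ contains the segment from $V$ to $V^*$, and it is connected.

(iii) *A starting point.* If $X\in\widehat{\mathcal S}(Y)$ has range in $R_T$, then $X=E_TX_{RR}E_T^T$. Since $V^*_{RR}=0$, this gives $\langle V^*,X\rangle=O(\|T\|)$. By (4), there is $\varepsilon\le\varepsilon_0$ with $\pi(\mathcal Z_\varepsilon)\subset\mathcal O$.

By the dimension condition, the semialgebraic set $\mathcal Z_\varepsilon$ has an interior point relative to $\mathcal Y$. Let $\mathcal Y_0$ be the connected component of $\mathcal Y$ containing it. The analytic map $\Sigma$ vanishes on a nonempty open subset of $\mathcal Y_0$, hence on all of $\mathcal Y_0$. Thus $\mathcal Y_0\subset\mathcal Z_{\varepsilon_0}$.

(iv) *Continuation.* The set $\pi(\mathcal Y_0)\cap\mathcal O$ is nonempty and open in $\mathcal O$. To see that it is closed in $\mathcal O$, let $\Omega_j\in\mathcal Y_0$ and $\pi\Omega_j\to V\in\mathcal O$. By (5), the $\Omega_j$ are bounded. Along a subsequence, $\Omega_j\to\Omega\succeq0$ and $T(\Omega_j)\to T$, with $\Omega E_T=0$ and $\|T\|\le\varepsilon_0$.

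By (6) and Lemma 3, $\Omega\in\mathcal Z_{\varepsilon_0}\subset\mathcal Y$. Components are relatively closed, so $\Omega\in\mathcal Y_0$ and $V\in\pi(\mathcal Y_0)$. Since $\mathcal O$ is connected, $\mathcal O\subset\pi(\mathcal Y_0)$. The conclusion follows from (4). □

We can now prove the main result. Assumption 1 is no longer in force.

**Theorem 3** *Let $G$ be affine and $\mathscr F\ne\emptyset$. The following are equivalent:*

(a) *for every objective function, every AKKT point is stationary;*

(b) *the inequality is stable;*

(c) *the inequality is stable at some relative interior point of $\mathscr F$;*

(d) *the dimension condition holds.*

*Proof* Theorem 1 gives (a) ⇔ (b), and clearly (b) ⇒ (c). Suppose first that Assumption 1 holds. Lemma 4, with $x^\circ$ the point in (c), gives (c) ⇒ (d).

Assume (d). Let $Y_k\to X^\circ$ with $\mathcal S(Y_k)\ne\emptyset$, and let $Z\in\mathcal S$ have range $R$. Such matrices are dense in $\mathcal S$, so it suffices to prove that $\operatorname{dist}(Z,\mathcal S(Y_k))\to0$. Consider the compact convex sets $Q_k:=P_{\mathcal V}\widehat{\mathcal S}(Y_k)$.

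*Claim.* If $q_k$ is an extreme point of $Q_k$ and $q_k\to0$, then for large $k$ there are $Z_k\in\widehat{\mathcal S}(Y_k)$ with $P_{\mathcal V}Z_k=q_k$ and $Z_k\to Z$.

By Straszewicz's theorem [15, Theorem 18.6], $q_k$ is a limit of exposed points $q_{kj}$ of $Q_k$. For a functional $V$ exposing $q_{kj}$,

$$\operatorname{Sol}(V,Y_k)=\{X\in\widehat{\mathcal S}(Y_k)\mid P_{\mathcal V}X=q_{kj}\}.$$

On this set, $\langle V^*,X\rangle=\langle V^*,q_{kj}\rangle$. This number is below $\theta$ for large $k$ and then large $j$. Lemma 5 gives $\|T_{kj}\|\le\varepsilon_0$ such that

$$P_{\mathcal V}X=q_{kj}\quad\text{for all }X\in\widehat{\mathcal S}(Y_k)\text{ with range in }R_{T_{kj}}. \tag{7}$$

For each $k$, pass to a subsequence in $j$ with $T_{kj}\to T_k$. Applying (7) to $\Phi(T_{kj},Y_k)$ gives $P_{\mathcal V}\Phi(T_k,Y_k)=q_k\to0$. By (3) and compactness, $\nu(\Phi(T_k,Y_k))\to0$, so $T_k\to0$ by Lemma 2. For large $k$, and then large $j$, we may therefore apply (7) to $\Phi_Z(T_{kj},Y_k)$ as well. The matrices $Z_k:=\Phi_Z(T_k,Y_k)$ prove the claim.

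Since $\mathcal S(Y_k)\ne\emptyset$, we have $P_{\mathcal V}Y_k\in Q_k$. By the theorems of Minkowski and Carathéodory,

$$P_{\mathcal V}Y_k=\sum_{i=0}^{\dim\mathcal V}\lambda_k^iP_{\mathcal V}X_k^i,$$

a convex combination in which $X_k^i\in\widehat{\mathcal S}(Y_k)$ and each $P_{\mathcal V}X_k^i$ is extreme in $Q_k$. Along a subsequence, $\lambda_k^i\to\lambda^i$ and $X_k^i\to X^i$.

As $P_{\mathcal V}Y_k\to0$, (3) gives $\nu(\sum_i\lambda^iX^i)=0$. So whenever $\lambda^i>0$, we have $\nu(X^i)=0$ and $P_{\mathcal V}X_k^i\to0$. For these indices, replace $X_k^i$ by the matrix given by the claim. The resulting matrix $\sum_i\lambda_k^iX_k^i$ belongs to $\mathcal S(Y_k)$ and tends to $Z$. The argument applies to every subsequence, which proves (b).

Finally, we remove Assumption 1. For $\beta>0$, append the constraints $\pm(x_i-x_i^\circ)\le\beta$ as $2n$ new blocks of order one. The new system satisfies Assumption 1, and $x^\circ$ is still a relative interior point. The new coordinates lie in $R$, so the elements of $\mathcal V$ and $\mathcal Z_\varepsilon$ vanish on the new blocks. These two sets, and hence (d), are unchanged.

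Stability at $x^\circ$ passes to the new system because the new constraints are strict there. Thus (c) ⇒ (d). Conversely, (d) makes the new system stable for every $\beta$. Choosing $\beta$ so that the box contains the point $z$ and the sequence $x^k$ of Definition 2 gives (b). □

When at most one facial reduction step is needed, the test takes place at a single matrix.

**Corollary 1** *In the setting of Theorem 3, suppose that some $\bar\Omega\in\mathcal M\cap\mathbb S_+$ has range $N$. Then (a)–(d) hold if, and only if, the matrices of rank $\dim N$ in $\mathcal M$ form a manifold of dimension $\dim\mathcal V$ near $\bar\Omega$.*

*Proof* For each $\varepsilon$, these matrices coincide with $\mathcal Z_\varepsilon$ near $\bar\Omega$. This proves sufficiency.

For necessity we may impose Assumption 1, as above. We have $\bar\Omega\in\mathcal C_\eta$ for every $\eta$. So, as $V\to\bar\Omega$ in $\mathcal V$, Lemma 4 provides $\Omega(V)\in\mathcal Z_{\varepsilon_0}$ with $\pi\Omega(V)=V$ and $T(\Omega(V))\to0$. By (5), $\Omega(V)\to\bar\Omega$. Near $\bar\Omega$ the manifold $\mathcal Y$ is a graph over $\mathcal V$, so it coincides there with $\mathcal Z_{\varepsilon_0}$. □

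**Example 1** (Two descriptions of the graph bisection relaxation) Let $p=1$, let $m\ge4$ be even, and let $e$ be the vector of ones. Impose $X\succeq0$ on one of the affine spaces

$$\text{(i)}\ \ \operatorname{diag}X=e,\ e^TXe=0,\qquad\qquad\text{(ii)}\ \ \operatorname{diag}X=e,\ Xe=0.$$

The two feasible sets coincide. They contain $\frac{m}{m-1}(I-ee^T/m)$, so $N=\mathbb Re$.

(i) *Every AKKT point is stationary.* Here $\mathcal M$ consists of the matrices $D+tee^T$ with $D$ diagonal. Membership in $\mathcal V$ forces $D_{ii}+D_{jj}=0$ for all $i\ne j$, hence $D=0$. So $\mathcal V=\mathbb Ree^T$. The positive multiples of $ee^T$ lie in every $\mathcal Z_\varepsilon$, and Theorem 3 applies.

(ii) *Every bisection is AKKT for every objective.* Let $s\in\{\pm1\}^m$ with $s\perp e$. For $t\ne0$, consider the perturbed constraint

$$X-ss^T+(s+te)(s+te)^T\succeq0.$$

Any vector can be made orthogonal to $s+te$ by adding a multiple of $e$, and $(X-ss^T)e=0$. So the constraint forces $X\succeq ss^T$, and comparing diagonals gives $X=ss^T$. The perturbed feasible set is this single point. Let $t\to0$ and apply Lemma 1(b).

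**Remark 1** Let $\mathcal S$ be the set of real density matrices with prescribed values of finitely many linear measurements. The entropy maximizer on $\mathcal S$ has maximal rank. Its continuous dependence on the values therefore implies (c), and it follows from (b) by strict concavity; compare [19]. Theorems 2 and 3 thus characterize the continuity points of maximum-entropy inference for any number of real symmetric observables.

## 5 Strength of AKKT-regularity

We return to a continuously differentiable $G$. Fix $\bar x\in\mathscr F$ and write $J:=DG(\bar x)^*$, $K:=K(\bar x)$ and $K^A:=K^A(\bar x)$. Let $\bar\Omega$ be an abnormal multiplier of maximal rank. Its range $N_0$ contains the ranges of all the others. A block is *degenerate* if $\bar\Omega$ is nonzero on it.

We use two observations. First,

$$w,-w\in K\quad\Longrightarrow\quad w=JH\text{ for some }H\succeq0\text{ with range in }N_0, \tag{8}$$

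because the sum of multipliers for $w$ and $-w$ is abnormal. Second, let $\Gamma_k\succeq0$, $\Gamma_kG(\bar x)=0$ and $C_k\to I$. Then

$$\Omega^k:=C_k\Gamma_kC_k^T\ \text{ satisfies (2) with }\ Y^k:=C_k^{-T}G(\bar x)C_k^{-1}. \tag{9}$$

The next lemma shows that slightly rotating a large abnormal multiplier creates a term that escapes complementarity.

**Lemma 6** *The subspace $\mathcal E:=\{J(B\bar\Omega+\bar\Omega B^T)\mid B\in\mathbb M\}$ is contained in $K^A$. If $\mathcal E\subset K$, then $J(B\bar\Omega B^T)\in K^A$ for every $B\in\mathbb M$.*

*Proof* Let $C_k:=I+B/k$. For the first assertion, use (9) with $\Gamma_k:=k\bar\Omega$.

Suppose that $\mathcal E\subset K$. By (8), there is $H_1\succeq0$ with range in $N_0$ such that $JH_1=-J(B\bar\Omega+\bar\Omega B^T)$. The range condition gives $BH_1=B'\bar\Omega$ for some $B'\in\mathbb M$. So there is likewise $H_0\succeq0$ with range in $N_0$ such that $JH_0=-J(BH_1+H_1B^T)$. With $\Gamma_k:=k^2\bar\Omega+kH_1+H_0$,

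$$\begin{aligned}C_k\Gamma_kC_k^T={}&k^2\bar\Omega+k(H_1+B\bar\Omega+\bar\Omega B^T)\\&+(H_0+BH_1+H_1B^T)+B\bar\Omega B^T+O(1/k).\end{aligned}$$

The map $J$ annihilates the first three terms, and (9) completes the proof. □

**Theorem 4** *Let $\bar x$ be AKKT-regular, and let $G_j$ be a degenerate block. Then $DG_j(\bar x)^*\Omega\in K(\bar x)$ for every positive semidefinite $\Omega$ of order $m_j$. In particular, $DG_j(\bar x)d\preceq0$ for every direction $d$ tangent to $\mathscr F$ at $\bar x$.*

*Proof* Since $K^A=K$, Lemma 6 gives $J(B\bar\Omega B^T)\in K$ for all $B$. Every matrix $ww^T$ with $w$ supported in block $j$ has the form $B\bar\Omega B^T$, and $K$ is a convex cone. This proves the first assertion. The second follows because tangent directions belong to the polar cone $K^\circ$. □

Thus AKKT-regularity requires a degenerate block to behave as if all its eigenvalues were active.

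**Corollary 2** *Let $p=1$, let $G$ be affine, and suppose that MFCQ fails at $\bar x$. Then $\bar x$ is AKKT-regular if, and only if, $K(\bar x)=\operatorname{cl}\mathcal A^*\mathbb S_+$. In that case $\mathscr F$ is a cone with apex $\bar x$.*

*Consequently, if $p=1$, $G$ is affine, and $\mathscr F$ is bounded with more than one point, then AKKT-regularity and MFCQ are equivalent at every feasible point.*

*Proof* We always have $K\subset K^A\subset\operatorname{cl}\mathcal A^*\mathbb S_+$, which gives sufficiency. Necessity follows from Theorem 4 and the closedness of $K^A$. For $z\in\mathscr F$, Theorem 4 gives $\mathcal A(z-\bar x)\preceq0$, so the ray from $\bar x$ through $z$ is feasible. Finally, MFCQ implies AKKT-regularity [4, Theorem 7]. □

Under the hypotheses of the last statement, every qualification that implies AKKT-regularity also implies MFCQ. This applies to the sequential constant rank conditions of [3].

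For nonlinear constraints there is a global dichotomy. Its proof uses the following invariance theorem [8, Chap. 4]. Let $u$ be a bounded continuous vector field on $\mathbb R^n$, and let $\mathscr F$ be closed. Suppose that $\langle u(y),\zeta\rangle\le0$ for every $y\in\mathscr F$ and every proximal normal $\zeta$ to $\mathscr F$ at $y$. Then from each point of $\mathscr F$ there starts a solution of $\dot\gamma=u(\gamma)$ that remains in $\mathscr F$.

**Theorem 5** *Let $p=1$ and let $G$ be continuously differentiable. Suppose that $\mathscr F$ is nonempty and connected, and that all its points are AKKT-regular. Then one of the following holds:*

(a) *MFCQ holds on a relatively open dense subset of $\mathscr F$;*

(b) *$G$ is constant on $\mathscr F$ and $DG$ has constant rank near $\mathscr F$. In this case $\mathscr F$ is a $C^1$ manifold, equal to a level set of $G$.*

*Proof* Let $\mathscr D$ be the closed set of feasible points where MFCQ fails, and let $\mathscr U$ be its interior relative to $\mathscr F$. Define

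$$\mathscr V:=\{x\in\mathscr D\mid K(x)=\operatorname{range}DG(x)^*\}.$$

Taking $Y^k=G(x^k)$ in (2) shows that $K(\cdot)$ has closed graph on $\mathscr F$. It follows that $\mathscr V$ is closed. On $\mathscr D$, Theorem 4 gives $K(x)=DG(x)^*\mathbb S_+$, so $K(\cdot)$ is also inner semicontinuous there. We prove that $\mathscr U=\mathscr V$.

(i) *$\mathscr U\subset\mathscr V$.* Let $x\in\mathscr U$ and $d\in K(x)^\circ$. The projection of $d$ onto $K(y)^\circ$ is continuous in $y\in\mathscr U$. Multiply it by a nonnegative cutoff supported in $\mathscr U$ and equal to one at $x$. Then extend the result from $\mathscr F$ to a bounded continuous field $u$ on $\mathbb R^n$.

If $\zeta$ is a proximal normal at $y$, then $y$ minimizes $\|\cdot-y-t\zeta\|^2$ on $\mathscr F$ for some $t>0$. Hence $\zeta\in K^A(y)=K(y)$. The invariance theorem gives a feasible $C^1$ curve $\gamma$ with $\gamma(0)=x$ and $\dot\gamma(0)=d$.

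For small $t>0$, both $\pm\dot\gamma(t)$ are tangent to $\mathscr F$ at $\gamma(t)\in\mathscr U$. By Theorem 4, $DG(\gamma(t))\dot\gamma(t)=0$. Letting $t\to0$ gives $K(x)^\circ\subset\ker DG(x)$. Since $K(x)$ is closed and convex, $x\in\mathscr V$.

(ii) *$DG$ has constant rank near each $\bar x\in\mathscr V$.* Use the notation of this section at $\bar x$. The cone $K$ is a subspace, and $N_0\ne\{0\}$. Put $P:=P_{N_0}$ and, for symmetric $H=PHP$,

$$L_{x,C}H:=DG(x)^*(CHC^T).$$

By (8), $P_KL_{x,C}$ is onto $K$ at $(\bar x,I)$, hence also nearby. So there is a continuous choice of $H(x,C)\in\ker P_KL_{x,C}$ with $H(\bar x,I)=\bar\Omega$. Near $(\bar x,I)$ it is positive definite on $N_0$, and therefore $\ker P_KL_{x,C}$ is spanned by its positive semidefinite elements.

We claim that $\ker P_KL_{x,C}=\ker L_{x,C}$ near $(\bar x,I)$. Otherwise there are $(x^k,C_k)\to(\bar x,I)$ and $\Gamma_k=P\Gamma_kP\succeq0$ such that $L_{x^k,C_k}\Gamma_k$ is a unit vector orthogonal to $K$. By (9), a limit point belongs to $K^A=K$, which is impossible. Hence

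$$\operatorname{rank}L_{x,I}=\dim K,\qquad DG(x)^*\big(CH(x,C)C^T\big)=0. \tag{10}$$

Let $Q=DG(x)d$ satisfy $PQP=0$. Take $C=I+tB$ and $H_t:=H(x,C)$. Pairing the last equation of (10) with $d$ gives

$$2t\operatorname{tr}(QBH_t)+t^2\operatorname{tr}(QBH_tB^T)=0.$$

Dividing by $t$ and letting $t\to0$, for every $B$, shows that $PQ=0$. The first term then vanishes for all $t$, so $\operatorname{tr}(QBH_0B^T)=0$ for every $B$. Choosing $B$ of rank one gives $Q=0$. Therefore $DG(x)$ has the same kernel as $L_{x,I}^*$, and its rank is $\dim K$.

(iii) *$\mathscr V\subset\mathscr U$.* By the rank theorem, $G$ maps a neighborhood of $\bar x\in\mathscr V$ into a $C^1$ manifold with tangent space $\operatorname{range}DG(\bar x)$ at $G(\bar x)$. Suppose that there are feasible $x^k\to\bar x$ with $G(x^k)\ne G(\bar x)$. A subsequence of the normalized differences tends to some $DG(\bar x)d\ne0$.

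We have $\langle\Omega,G(x^k)-G(\bar x)\rangle\le0$ whenever $\Omega\succeq0$ and $\Omega G(\bar x)=0$. So $d\in K^\circ=\ker DG(\bar x)$, a contradiction. Thus $G=G(\bar x)$ on $\mathscr F$ near $\bar x$. At these points $H(x,I)$ is a nonzero abnormal multiplier, by (10). Hence $\bar x\in\mathscr U$.

The set $\mathscr U=\mathscr V$ is both open and closed in $\mathscr F$. If it is empty, (a) holds. Otherwise it equals $\mathscr F$, and (ii) and (iii) give (b). □

**Remark 2** These results do not contradict the convergence theorems of [4]. That paper also introduces Trace-AKKT, in which (1) is accompanied by $\langle\Omega^k,G(x^k)\rangle\to0$. For affine $G$ and $z\in\mathscr F$,

$$\langle\mathcal A^*\Omega^k,z-x^k\rangle\le-\langle\Omega^k,G(x^k)\rangle,$$

so every Trace-AKKT point is stationary. By [4, Theorem 6], the augmented Lagrangian method studied there avoids the spurious points of Example 1(ii). A convergence guarantee stated only in terms of AKKT does not exclude them.

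## 6 Complexity of the AKKT condition

For linear constraints in NLP, checking AKKT is a linear programming problem. For a linear matrix inequality, condition (2) bounds the rank of the multiplier, and this makes the test much harder. A related result of Hou, Peng and Ding [10] shows that projection onto the semidefinite complementarity set is NP-hard.

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of real polynomial systems. It contains NP.

**Theorem 6** *Given a linear semidefinite program with rational data and a rational feasible point, deciding whether the point is AKKT is $\exists\mathbb R$-complete. Hardness holds with $p=1$ and $\dim\ker G(\bar x)=1$.*

*Proof* Deciding whether rational polynomials of degree at most two have a common zero $y$ in the unit ball is $\exists\mathbb R$-complete [17]. Homogenize them with a variable $y_0$, and add the form $y_0^2-\|y\|^2-z^2$. We obtain quadratic forms $Q_1,\dots,Q_s$ that have a nonzero common zero exactly when the original instance is solvable.

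Consider the single block

$$G(x):=\begin{pmatrix}0&0\\0&(x_0-1)I+\sum_ix_iQ_i\end{pmatrix},\qquad f(x):=-x_0,\qquad\bar x:=0,$$

whose first row and column are zero. By (2), $\Omega^k$ has rank at most one for large $k$. Hence $K^A(0)$ is contained in the closed cone

$$\{(\|w\|^2,w^TQ_1w,\dots,w^TQ_sw)\mid w\text{ arbitrary}\}.$$

The multipliers $\Omega^k:=v_kv_k^T$ with $v_k:=(k,w)$ satisfy (2), by (9), so equality holds. Thus $0$ is AKKT exactly when the forms vanish at a common unit vector.

For membership, let $c$ be the gradient of the objective. By Lemma 1(a), $\bar x$ is AKKT exactly when the infimum $\alpha$ of

$$\|c+\mathcal A^*(AA^T)\|^2+\|G(\bar x)+BB^T\|^2\quad\text{over } A,B\in\mathbb M \text{ with } A^TB=0$$

is zero. By effective quantifier elimination [6, Chap. 14], $\alpha$ is a root of a nonzero integer polynomial whose degree and coefficient length are singly exponential in the input size. So either $\alpha=0$ or $\alpha>2^{-2^L}$, where $L$ is polynomial in the input size.

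The number $2^{-2^L}$ is defined by $L$ squaring equations. Hence the assertion that the displayed expression can be made smaller than it is an existential sentence of polynomial size. This way of replacing an infinitesimal is standard; see [11]. □

## 7 Conclusions

For linear matrix inequalities, AKKT certifies optimality for all smooth convex objectives exactly when the feasible set is stable. Theorem 3 characterizes this stability through the unperturbed data, for any singularity degree and any block structure. It is a counterpart for stability of Pataki's characterization of the systems that have strong duality for every objective [13].

For a single matrix constraint, AKKT-regularity is much closer to MFCQ than its NLP analogue is. Convergence results intended for problems that need facial reduction should therefore control complementarity more tightly than AKKT does, for instance through Trace-AKKT or the conditions studied in [1].

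Two questions remain open. Theorem 3 is restricted to affine constraints, and we have no analogue for nonlinear convex ones. We also do not know the complexity of deciding the dimension condition.

## References

1. Andreani, R., Gómez, W., Haeser, G., Mito, L.M., Ramos, A.: On optimality conditions for nonlinear conic programming. Math. Oper. Res. **47**, 2160–2185 (2022)
2. Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization **60**, 627–641 (2011)
3. Andreani, R., Haeser, G., Mito, L.M., Ramírez, H.: Sequential constant rank constraint qualifications for nonlinear semidefinite programming with algorithmic applications. Set-Valued Var. Anal. **31**, 3 (2023)
4. Andreani, R., Haeser, G., Viana, D.S.: Optimality conditions and global convergence for nonlinear semidefinite programming. Math. Program. **180**, 203–235 (2020)
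5. Andreani, R., Martínez, J.M., Ramos, A., Silva, P.J.S.: A cone-continuity constraint qualification and algorithmic consequences. SIAM J. Optim. **26**, 96–110 (2016)
6. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
7. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
8. Clarke, F.H., Ledyaev, Yu.S., Stern, R.J., Wolenski, P.R.: Nonsmooth Analysis and Control Theory. Springer, New York (1998)
9. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
10. Hou, W., Peng, Y., Ding, C.: An inexact augmented Lagrangian method for semidefinite complementarity optimization with applications. arXiv:2611.14885 (2026)
11. Jungeblut, P., Kleist, L., Miltzow, T.: The complexity of the Hausdorff distance. Discrete Comput. Geom. **71**, 177–213 (2024)
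12. Leake, T., Lins, B., Spitkovsky, I.M.: Inverse continuity on the boundary of the numerical range. Linear Multilinear Algebra **62**, 1335–1345 (2014)
13. Pataki, G.: Bad semidefinite programs: they all look the same. SIAM J. Optim. **27**, 146–172 (2017)
14. Robinson, S.M.: Stability theory for systems of inequalities. Part I: Linear systems. SIAM J. Numer. Anal. **12**, 754–769 (1975)
15. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
16. Rodman, L., Spitkovsky, I.M., Szkoła, A., Weis, S.: Continuity of the maximum-entropy inference: convex geometry and numerical ranges approach. J. Math. Phys. **57**, 015204 (2016)
17. Schaefer, M.: Realizability of graphs and linkages. In: Pach, J. (ed.) Thirty Essays on Geometric Graph Theory, pp. 461–482. Springer, New York (2013)
18. Sekiguchi, Y., Waki, H.: Perturbation analysis of singular semidefinite programs and its applications to control problems. J. Optim. Theory Appl. **188**, 52–72 (2021)
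19. Weis, S.: Continuity of the maximum-entropy inference. Commun. Math. Phys. **330**, 1263–1292 (2014)
20. Yamakawa, Y., Okuno, T.: A stabilized sequential quadratic semidefinite programming method for degenerate nonlinear semidefinite programs. Comput. Optim. Appl. **83**, 1027–1064 (2022)
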